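# The cost of following shifted barrier KKT points in linear and semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior point method of Kato, Yabe and Yamashita uses one parameter $\mu$ both for the barrier and for a shift of the equality constraints. We ask what this shift costs when the data are linear.

Consider a feasible problem of matrix order $p$ whose shifted barrier KKT points exist and are unique, and let $y(\mu)$ be their equality multiplier. We count the line segments needed to follow these points within a tolerance $\Gamma\mu$, $\Gamma\ge 2p$, while $\mu$ is halved. As $\mu\to0$, this number has the exact order $1+\|y(\mu)\|/\sqrt\Gamma$, with constants depending on the problem. For fixed $\Gamma$, it is bounded if a KKT point exists and grows like a power of $1/\mu$ otherwise. On a linear program with $O(d^2)$ bits of data, one halving needs at least $2^d/(50\sqrt\Gamma)$ segments. Hence path following with this shift is not even weakly polynomial.

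The original line search method, with exact Hessians, a standard starting point and $\mu$ decreasing geometrically from any $\mu_0\ge1$, needs $\Omega(K^2)$ Newton steps on a $2\times2$ problem whose only large datum is $K$. Finally, a rule that lets the barrier parameter rise restores an $O(\sqrt p\log(1/\varepsilon))$ bound for problems with a KKT point, whose size enters only logarithmically.

**Keyword.** Semidefinite programming, Shifted barrier KKT conditions, Quadratic barrier penalty function, Iteration complexity, Lower bound

## 1 Introduction

This paper deals with the linear semidefinite programming (SDP) problem

$$
\begin{cases}\min & f(x)=c^Tx,\qquad x\in\mathbf R^n,\\ \text{s.t.} & g(x)=Bx-b=0,\qquad X(x)=A_0+\sum_{i=1}^nx_iA_i\succeq0,\end{cases}\tag{1.1}
$$

where $B\in\mathbf R^{m\times n}$ and the $A_i$ belong to the space $\mathbf S^p$ of real symmetric matrices of order $p$. Diagonal matrices give linear programming (LP).

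Several interior point methods treat the equality constraints by a quadratic penalty. They perturb the optimality conditions to

$$g(x)+\mu y=0,\qquad X(x)Z=\mu I,\tag{1.2}$$

where $y$ and $Z$ are the multipliers. Forsgren and Gill [7] and Yamashita and Yabe [19] developed such methods for nonlinear programming. Kato, Yabe and Yamashita [10] extended the approach to nonlinear SDP and proved global convergence. Yamakawa and Yamashita [17, 18] studied local superlinear convergence and gave another merit function. Pougkakiotis and Gondzio [14] proved a polynomial iteration bound for a related proximal method for linear SDP. They assumed strict feasibility, full rank and a solution of polynomially bounded norm.

The shift allowed the authors of [10] to drop two earlier assumptions: that the constraint gradients have full rank, and that a penalty parameter exceeds the size of the multipliers. It is natural to ask whether the size of the multipliers returns in the running time. Along the ordinary central path, $O(\sqrt p)$ Newton steps halve $\mu$ whatever the data are [12, 13]. For the path (1.2), assumed to exist and be unique, we prove the following.

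1. Halving $\mu$ within a tolerance $\Gamma\mu$, $\Gamma\ge2p$, takes $O(1+\|y^*\|/\sqrt\Gamma)$ line segments if a KKT multiplier $y^*$ exists. Up to an absolute constant, this bound is attained by LPs with $3d$ inequalities, one equality, $O(d^2)$ bits and $y^*=2^d$ (Theorems 3.1 and 3.2).
2. On *every* feasible problem without a KKT point, the number of segments for fixed $\Gamma$ has the exact order $\mu^{-a}$, for some rational $a\in(0,1/2)$ (Theorem 3.3). A short step Newton method started near the path attains this order (Theorem 4.2).
3. The algorithm of [10] uses no neighborhood of the path. With exact Hessians, a standard starting point and a geometric sequence of parameters with $\mu_0\ge1$, it still takes exponentially many steps in the input length on a $2\times2$ problem. Changing the merit function or the scaling does not help (Theorem 4.1).
4. Letting the barrier parameter rise when the penalty term dominates it gives a bound that is logarithmic in the accuracy, whenever the primal and dual problems are feasible with no duality gap (Theorem 4.3).

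The closest lower bounds are of two kinds. Allamigeon, Benchimol, Gaubert and Joswig [1] and Allamigeon, Gaubert and Vandame [3] showed that ordinary path following is not strongly polynomial. We borrow from [1, 2] the idea of counting line segments. Their examples must have exponentially long data, because ordinary path following is weakly polynomial. Ours have polynomially long data.

Gärtner, Jaggi and Maria [8] and Mairal and Yu [11] constructed regularization paths with exponentially many pieces in machine learning. Mairal and Yu [11] and Giesen et al. [9] showed that $O(1/\sqrt\varepsilon)$ pieces approximate such paths, which is optimal in the worst case [9]. Theorems 3.1 and 3.2 are counterparts of these results, whereas Theorem 3.3 gives the order for each individual problem.

Section 2 collects the properties of the shifted conditions that we need. Section 3 counts line segments, and Section 4 counts Newton steps.

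We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For symmetric matrices, $\langle M_1,M_2\rangle=\mathrm{tr}(M_1M_2)$ and $M_1\circ M_2=(M_1M_2+M_2M_1)/2$. We often abbreviate $X(x)$ to $X$.

## 2 Shifted barrier KKT points and their neighborhoods

Let $w=(x,y,Z)$ and $v=(x,y)$. The Lagrangian function is $L(w)=f(x)-y^Tg(x)-\langle X(x),Z\rangle$. We put

$$R(w)=\begin{pmatrix}\nabla_xL(w)\\ g(x)\end{pmatrix},\qquad \nabla_xL(w)=c-B^Ty-\mathcal A^*Z,\qquad \mathcal A^*Z=(\langle A_i,Z\rangle)_{i=1}^n .$$

The pair $(y,Z)$ is *dual feasible* if $\nabla_xL=0$ and $Z\succeq0$. The point $w$ is *primal-dual feasible* if $R(w)=0$, $X\succeq0$ and $Z\succeq0$. Its *gap* is then $\langle X,Z\rangle$, and it is a *KKT point* if the gap is zero.

As in [10], $w$ is an *interior point* if $X\succ0$ and $Z\succ0$. An interior point is a *shifted barrier KKT (SBKKT) point* if

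$$r(w,\mu)=\big(\nabla_xL(w),\ g(x)+\mu y,\ XZ-\mu I\big)=0.$$

These are the optimality conditions for minimizing $P(x,\mu)-\mu\log\det X(x)$, where

$$P(x,\mu)=f(x)+\frac1{2\mu}\|g(x)\|^2 .$$

**Assumptions**

(A1) There is a point $x^\circ$ with $X(x^\circ)\succ0$.

(A2) There is a dual feasible pair $(y^\circ,Z^\circ)$ with $Z^\circ\succ0$.

(A3) The map $x\mapsto(g(x),X(x))$ is injective.

All three are necessary for an SBKKT point to exist and be unique. They require neither $g(x^\circ)=0$ nor full row rank of $B$.

Our analysis rests on two identities. First, expanding the definition of $R$ gives, for any $w$ and $w'$,

$$\langle X-X',Z-Z'\rangle=-\{R(w)-R(w')\}^T(v-v').\tag{2.1}$$

Second, if $(y,Z)$ is dual feasible, then $L$ does not depend on $x$. Completing the square gives

$$P(x,\mu)=\text{const}+E(x;y,Z,\mu),\qquad E(x;y,Z,\mu)=\langle X(x),Z\rangle+\frac{\|g(x)+\mu y\|^2}{2\mu},\tag{2.2}$$

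where the constant is independent of $x$.

**Lemma 2.1.** *Under* (A1)–(A3), *there is a unique SBKKT point $w(\mu)=(x(\mu),y(\mu),Z(\mu))$ for every $\mu>0$. It is a smooth and semialgebraic function of $\mu$.*

**Proof.** Apply (2.2) with $(y^\circ,Z^\circ)$. It represents $P-\mu\log\det X$ as a function of $(g,X)$ with a positive definite Hessian and compact level sets. Assumptions (A1) and (A3) then give a unique minimizer. Smoothness follows from the implicit function theorem. The graph of $w(\cdot)$ is defined by polynomial equations and inequalities. □

In Section 4 we also use the equation $R(w)+\delta z(w)=0$ with a separate parameter $\delta>0$. The shift $z$ is one of the following:

(S1) $z(w)=(0,y)$, which is the shift of [10];

(S2) $z(w)=v-\hat v$ for a fixed vector $\hat v$.

In both cases,

$$z(w)^T(v'-v'')=z(w)^T\{z(w')-z(w'')\}.\tag{2.3}$$

The next lemma bounds the shift.

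**Lemma 2.2.** *Let $X\succeq0$, $Z\succeq0$ and $R(w)+\delta z(w)=0$. If $w^\dagger$ is primal-dual feasible with gap $\eta$, then*

$$\delta\|z(w)\|^2\le\delta\|z(w^\dagger)\|^2+2\langle X,Z\rangle+2\eta .$$

*In particular, $\|y(\mu)\|^2\le\|y^*\|^2+2p$ for every KKT point $w^*$.*

**Proof.** Write $z=z(w)$ and $z^\dagger=z(w^\dagger)$. By (2.1) and (2.3),

$$\frac\delta2(\|z\|^2-\|z^\dagger\|^2)\le\delta z^T(z-z^\dagger)=\langle X-X^\dagger,Z-Z^\dagger\rangle\le\langle X,Z\rangle+\eta .$$

The last assertion is the case (S1) with $\delta=\mu$ and $\eta=0$. □

To make the lower bounds widely applicable, we use a large neighborhood that involves only $x$. For $\Gamma\ge0$, let

$$\mathcal N_\Gamma(\mu)=\Big\{x:\ X(x)\succeq0,\ \ P(x,\mu)\le\inf_{X(x')\succeq0}P(x',\mu)+\Gamma\mu\Big\}.$$

**Lemma 2.3.** *Suppose that* (A1)–(A3) *hold.*

(i) *If $X(x)\succeq0$, $(y,Z)$ is dual feasible and $E(x;y,Z,\mu)\le\Gamma\mu$, then $x\in\mathcal N_\Gamma(\mu)$.*

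(ii) *If $x\in\mathcal N_\Gamma(\mu)$, then $E(x;y(\mu),Z(\mu),\mu)\le(\Gamma+p)\mu$.*

**Proof.** Both parts follow from (2.2). For (i), note that $E(x';y,Z,\mu)\ge0$ whenever $X(x')\succeq0$. For (ii), compare $x$ with $x(\mu)$, at which $E=p\mu$. □

By part (i), $\mathcal N_\Gamma(\mu)$ with $\Gamma=O(p)$ contains the primal part of the usual narrow and wide neighborhoods, formed with the equations $\nabla_xL=0$ and $g+\mu y=0$.

## 3 How many line segments are needed

Throughout this section, $\Gamma\ge2p$.

We call an interval $[\mu_1,\mu_2]$ *straight* if some line segment joins a point of $\mathcal N_\Gamma(\mu_1)$ to a point of $\mathcal N_\Gamma(\mu_2)$ and meets $\mathcal N_\Gamma(\mu)$ for every $\mu\in[\mu_1,\mu_2]$. Let $N_\Gamma(\tau)$ be the least number of straight subintervals of $[\tau,2\tau]$ that cover $[\tau,2\tau]$.

By a *path following method* we mean one that moves $x$ along line segments, lowers $\mu$ continuously, and keeps $x\in\mathcal N_\Gamma(\mu)$ throughout. Either $x$ or $\mu$ may pause while the other moves. Cutting its trajectory at $\mu=2\tau$ and $\mu=\tau$ shows that such a method takes at least $N_\Gamma(\tau)$ steps, however its directions are computed. For the ordinary central path, the analogous number is one.

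### 3.1 An upper bound

We first show that the multiplier controls $N_\Gamma$.

**Theorem 3.1.** *Suppose that* (A1)–(A3) *hold, and let $Y=\max_{\tau\le\mu\le2\tau}\|y(\mu)\|$. Then $N_\Gamma(\tau)\le2+Y\sqrt{2/\Gamma}$. If $w^*$ is a KKT point, then*

$$N_\Gamma(\tau)\le4+\|y^*\|\sqrt{2/\Gamma}\qquad\text{for all }\tau>0 .$$

**Proof.** Divide $[\tau,2\tau]$ into $N=\max\{2,\lceil Y\sqrt{2/\Gamma}\,\rceil\}$ equal parts. If $\mu$ and $\mu'$ lie in the same part, then $|\mu-\mu'|\le\mu/N$. Hence

$$E(x(\mu');y(\mu'),Z(\mu'),\mu)=p\mu'+\frac{(\mu-\mu')^2}{2\mu}\|y(\mu')\|^2\le\frac32p\mu+\frac{Y^2}{2N^2}\mu\le\Gamma\mu .$$

Lemma 2.3 (i) gives $x(\mu')\in\mathcal N_\Gamma(\mu)$, so each part is straight. The second bound follows from Lemma 2.2. □

### 3.2 An exponential lower bound for linear programming

Let $d\ge1$ and $K=2^d$. We consider the following LP in $u=(u_0,\dots,u_d)$:

$$
\begin{cases}\min & f(u)=K^2\Big(u_0-\sum_{j=1}^d4^{-j}u_j\Big),\\ \text{s.t.} & g(u)=Ku_0-K/2=0,\\ & u_j\ge0,\quad u_j\le2u_{j-1},\quad u_j\le2-2u_{j-1}\qquad(j=1,\dots,d).\end{cases}\tag{3.1}
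$$

Here $p=3d$, and the data are integers of total length $O(d^2)$. The construction uses Yarotsky's sawtooth approximation of a parabola [20], which Beach, Hildebrand and Huchette [4] applied in optimization.

Let $\mathcal P\subset[0,1]^{d+1}$ be the polytope defined by the inequalities, and put $U=Ku_0$. We include the short proof of the approximation property.

**Lemma 3.1.** *We have $f(u)\ge U^2$ on $\mathcal P$. Every value $U\in[0,K]$ is taken at a point of $\mathcal P$ with $f(u)\le U^2+1/4$.*

**Proof.** Let $\phi(t)=t-t^2$ and $\psi(t)=\min\{2t,2-2t\}$. Then $4\phi(t)=\psi(t)+\phi(\psi(t))$, and $t+\phi(t)$ increases on $[0,1]$. Thus $4\phi(u_{j-1})\ge u_j+\phi(u_j)$ on $\mathcal P$, with equality if $u_j=\psi(u_{j-1})$. Iteration yields

$$\phi(u_0)\ge\sum_{j=1}^d4^{-j}u_j+4^{-d}\phi(u_d),$$

that is, $f(u)\ge U^2+\phi(u_d)$. Equality holds if $u_j=\psi(u_{j-1})$ for all $j$. Since $0\le\phi\le1/4$ on $[0,1]$, both claims follow. □

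**Theorem 3.2.** *Problem* (3.1) *is strictly feasible, satisfies* (A1)–(A3), *and has a KKT point with $y^*=2^d$. For every $\Gamma\ge2p$,*

$$N_\Gamma(1/2)\ge\frac{2^d}{50\sqrt\Gamma}.$$

**Proof.** The point $(1/2,\dots,1/2)$ is strictly feasible. Since $\mathcal P$ is bounded, the normals of its inequalities span $\mathbf R^{d+1}$, and some strictly positive combination of them vanishes. This gives (A3) and (A2).

By Lemma 3.1, $f-Kg\ge(U-K/2)^2+K^2/4$ on $\mathcal P$. The feasible point $(1/2,1,0,\dots,0)$ has $f=K^2/4$, so it minimizes $f-Kg$ on $\mathcal P$. Hence $y^*=K$ is a KKT multiplier.

The function $U^2+(U-K/2)^2/(2\mu)$ takes its minimum $m_\mu$ at $U_\mu=K/(2+4\mu)$. Consequently,

$$P(u,\mu)=m_\mu+\ell_\mu(u)+\frac{(U-U_\mu)^2}{2\mu},\qquad \ell_\mu(u)=f(u)-2U_\mu U+U_\mu^2 .$$

The function $\ell_\mu$ is affine. Lemma 3.1 shows that $\ell_\mu(u)\ge(U-U_\mu)^2$ on $\mathcal P$ and that $\min_{\mathcal P}P(\cdot,\mu)\le m_\mu+1/4$. For $\mu\le1$, we therefore have $\ell_\mu\le\Gamma+1/4$ on $\mathcal N_\Gamma(\mu)$.

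If a segment in $\mathcal P$ meets $\mathcal N_\Gamma(\mu)$, then $\ell_\mu\le\Gamma+1/4$ at one of its endpoints. That endpoint satisfies $|U-U_\mu|\le\sqrt{\Gamma+1/4}$.

As $\mu$ runs through $[1/2,1]$, the value $U_\mu$ covers $[K/6,K/4]$. Since $N$ segments have at most $2N$ endpoints, we need $4N\sqrt{\Gamma+1/4}\ge K/12$. The assertion follows because $\Gamma\ge6$. □

Thus a path following method takes $2^{\Omega(d)}$ steps on (3.1) whenever $\Gamma$ is polynomial in $d$. Moreover, the second bound of Theorem 3.1 is optimal up to an absolute constant.

### 3.3 The exact order for each problem

In (3.1), the multiplier can be made small by rescaling $g$, provided that its size is known in advance. In SDP there is an obstruction that no rescaling removes. We use two standard facts.

(F1) If (1.1) is feasible and (A2) holds, then there are primal-dual feasible points with arbitrarily small gap. This is part of the conic duality theorem [5].

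(F2) For small $\mu>0$, a semialgebraic function of $\mu$ equals a convergent Puiseux series with finitely many negative exponents, which can be differentiated term by term. This is Puiseux's theorem; see [6] for semialgebraic functions.

The next lemma describes the growth of the multiplier.

**Lemma 3.2.** *Suppose that* (A1)–(A3) *hold and that* (1.1) *is feasible but has no KKT point. Then there are a rational number $a\in(0,1/2)$ and a vector $\bar y\ne0$ such that, as $\mu\to0$,*

$$y(\mu)=\mu^{-a}(\bar y+o(1)),\qquad y'(\mu)=-a\mu^{-a-1}(\bar y+o(1)).$$

**Proof.** Applying (2.1) to $w(\mu)$ and $(x^\circ,y^\circ,Z^\circ)$, we get

$$\langle X(x(\mu)),Z^\circ\rangle+\langle X(x^\circ),Z(\mu)\rangle=p\mu+\langle X(x^\circ),Z^\circ\rangle-\{\mu y(\mu)+g(x^\circ)\}^T\{y(\mu)-y^\circ\}.$$

If $y(\mu)$ were bounded as $\mu\to0$, then $X(x(\mu))$, $Z(\mu)$ and $g(x(\mu))$ would be bounded. By (A3), $w(\mu)$ would then have an accumulation point, which would be a KKT point. Hence (F2) gives the expansions with some rational $a>0$.

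Lemma 2.2 shows that $\limsup_{\mu\to0}\mu\|y(\mu)\|^2\le2\eta$, where $\eta$ is the gap of any primal-dual feasible point. By (F1), $\mu\|y(\mu)\|^2\to0$. Thus $a<1/2$. □

We can now prove the main result of this section.

**Theorem 3.3.** *Suppose that* (A1)–(A3) *hold and that* (1.1) *is feasible. There are positive constants $C$ and $\tau_0$, depending only on the problem, such that*

$$\frac1C\Big(1+\frac{\|y(\tau)\|}{\sqrt\Gamma}\Big)\le N_\Gamma(\tau)\le C\Big(1+\frac{\|y(\tau)\|}{\sqrt\Gamma}\Big)$$

*for all $\tau\le\tau_0$ and all $\Gamma\ge2p$. In particular, for fixed $\Gamma$, the number $N_\Gamma(\tau)$ is bounded as $\tau\to0$ if and only if a KKT point exists. Otherwise $N_\Gamma(\tau)=\Theta(\tau^{-a})$, with $a$ as in Lemma 3.2.*

**Proof.** If a KKT point exists, the claims follow from Lemma 2.2, Theorem 3.1 and $N_\Gamma\ge1$. Suppose that none exists. The upper bound follows from Theorem 3.1 and Lemma 3.2. For the lower bound, we show that every straight subinterval of $[\tau,2\tau]$ has length $O(\sqrt\Gamma\,\tau^{1+a})$. The constants $\kappa_i>0$ below depend only on the problem.

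Put $\gamma(\mu)=g(x(\mu))=-\mu y(\mu)$. By Lemma 3.2, $\gamma'(\mu)=-(1-a)\mu^{-a}(\bar y+o(1))$. Furthermore,

$$\langle X(x(\mu)),Z'(\mu)\rangle=\mu\frac{d}{d\mu}\log\det Z(\mu)$$

is bounded near zero, by (F2) applied to $\det Z(\mu)$. Thus, for small $\tau\le1$ and all $s,t\in[\tau,2\tau]$,

$$\gamma'(t)^Ty'(s)\ge2\kappa_1\tau^{-2a-1},\qquad \|y'(s)\|\le\kappa_2\tau^{-a-1},\qquad|\langle X(x(s)),Z'(s)\rangle|\le\kappa_2 .\tag{3.2}$$

Let $[\mu-\omega,\mu+\omega]\subset[\tau,2\tau]$ be straight. Its segment meets $\mathcal N_\Gamma(\mu)$. By Lemma 2.3 (ii), the affine function $\langle X(\cdot),Z(\mu)\rangle$ is at most $(\Gamma+p)\mu\le3\Gamma\tau$ at the meeting point. The same bound therefore holds at one endpoint $x$ of the segment.

This endpoint belongs to $\mathcal N_\Gamma(\hat\mu)$, where $\hat\mu$ is $\mu-\omega$ or $\mu+\omega$. Lemma 2.3 (ii) also gives

$$\|g(x)-\gamma(\hat\mu)\|\le2\sqrt{3\Gamma}\,\tau .\tag{3.3}$$

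Define $h(s)=\langle X(x),Z(s)\rangle$, so that $h(\hat\mu)\ge0$ and $h(\mu)\le3\Gamma\tau$. Differentiating $\nabla_xL(w(s))=0$ gives $\mathcal A^*Z'(s)=-B^Ty'(s)$. Therefore

$$h'(s)=\{\gamma(s)-\gamma(\hat\mu)\}^Ty'(s)-\{g(x)-\gamma(\hat\mu)\}^Ty'(s)+\langle X(x(s)),Z'(s)\rangle .$$

By (3.2) and (3.3), the last two terms together are at most $\kappa_3\sqrt\Gamma\,\tau^{-a}$ in absolute value. For either sign of $\mu-\hat\mu$, the first term has the integral

$$\int_{\hat\mu}^{\mu}\int_{\hat\mu}^s\gamma'(t)^Ty'(s)\,dt\,ds\ge\kappa_1\omega^2\tau^{-2a-1}.$$

Put $\lambda=\omega\tau^{-1-a}$. Integrating $h'$ from $\hat\mu$ to $\mu$ and dividing by $\tau$, we obtain

$$3\Gamma\ge\kappa_1\lambda^2-\kappa_3\sqrt\Gamma\,\lambda .$$

Hence $\lambda\le\kappa_4\sqrt\Gamma$, and so $N_\Gamma(\tau)\ge\tau^{-a}/(2\kappa_4\sqrt\Gamma)$. Together with $N_\Gamma\ge1$ and Lemma 3.2, this is the lower bound. □

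**Example 3.1.** We use a chain of the type familiar from error bounds for matrix inequalities [15]:

$$\min\ -2x_1\quad\text{s.t.}\quad x_{d+1}=0,\qquad\begin{pmatrix}1&x_j\\x_j&x_{j+1}\end{pmatrix}\succeq0\quad(j=1,\dots,d).$$

The origin is feasible, and (A1) and (A3) are clear. Assumption (A2) holds with $y^\circ=-2$ and every block of $Z^\circ$ equal to $\begin{pmatrix}1&-1\\-1&2\end{pmatrix}$.

Let $q=2^d$. The minimizer of $P(\cdot,\mu)$ subject to $X\succeq0$ satisfies $x_{d+1}=x_1^q$ and $x_1^{2q-1}=2\mu/q$. Lemma 2.3 (ii) with $\Gamma=0$ gives $|y(\mu)+x_{d+1}/\mu|\le\sqrt{2p}$. Thus

$$a=\frac{q-1}{2q-1}.$$

A single $2\times2$ block gives $a=1/3$, and $a\to1/2$ as $d\to\infty$.

**Remark 3.1.** Because Theorem 3.3 is uniform in $\Gamma$, it also covers other couplings of the two parameters. Suppose that the shift parameter is $\delta$ and the barrier parameter is a constant multiple of $\delta^\rho$, with $0<\rho\le1$. A tolerance proportional to the barrier parameter corresponds to $\mathcal N_\Gamma(\delta)$ with $\Gamma=O(\delta^{\rho-1})$. Halving $\delta$ then needs $\Omega(\delta^{-a+(1-\rho)/2})$ segments. For every fixed $\rho$, this is a positive power of $1/\delta$ in Example 3.1 once $d$ is large.

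## 4 How many Newton steps are needed

Section 4.1 defines the Newton direction. Section 4.2 gives a lower bound for the algorithm of [10], and Section 4.3 gives upper bounds for two short step methods.

### 4.1 The Newton direction

Let $w$ be an interior point and $T$ a nonsingular matrix. Put $\widetilde X=TXT^T$ and $\widetilde Z=T^{-T}ZT^{-1}$, and scale $\Delta X=\sum_i\Delta x_iA_i$ and $\Delta Z$ in the same way. The Newton equations for the parameters $(\delta,\mu)$ are

$$R(w+\Delta w)+\delta z(w+\Delta w)=0,\qquad \Delta\widetilde X\circ\widetilde Z+\widetilde X\circ\Delta\widetilde Z=\mu I-\widetilde X\circ\widetilde Z.\tag{4.1}$$

For (S1) and $\delta=\mu$, they are equations (3.2)–(3.4) of [10] with the exact Hessian $G=0$.

**Lemma 4.1.** *Let $\widetilde X$ and $\widetilde Z$ commute. In case* (S1), *assume* (A3). *Then* (4.1) *has a unique solution.*

**Proof.** It suffices to consider the homogeneous system. In a common eigenbasis of $\widetilde X$ and $\widetilde Z$, each entry of $\Delta\widetilde Z$ is a negative multiple of the corresponding entry of $\Delta\widetilde X$. On the other hand, (2.1) and (2.3) give $\langle\Delta X,\Delta Z\rangle=\delta\|\Delta z\|^2\ge0$. Hence $\Delta X$, $\Delta Z$ and $\Delta z$ vanish. This settles case (S2). In case (S1) we also get $B\Delta x=0$, so $\Delta x=0$ by (A3). □

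### 4.2 A lower bound for the line search method

Algorithms SDPIP and SDPLS of [10] use a constant $M_c>0$, a tolerance $\varepsilon$ and a decreasing sequence $\mu_k\to0$. The $k$-th inner loop starts from the last point of the previous loop. It takes steps $w\leftarrow w+\alpha\Delta w$, with $0<\alpha\le1$, through interior points until

$$\|r(w,\mu_k)\|_*\le M_c\mu_k .\tag{4.2}$$

Here $\|\cdot\|_*$ is the Euclidean norm of all entries. The method stops after an inner loop if $\|r(w,0)\|_*\le\varepsilon$.

In [10], $\alpha$ is found by a line search on a merit function. We allow *any* choice of $\alpha$ and $T$. The direction $\Delta w$ is given by (4.1) with (S1) and $\delta=\mu=\mu_k$.

For $K>0$, consider

$$\min\ x_2\quad\text{s.t.}\quad x_1-K=0,\qquad X(x)=\begin{pmatrix}1&x_1\\x_1&x_2\end{pmatrix}\succeq0 .\tag{4.3}$$

This problem is strictly feasible. It has a unique KKT point, which is strictly complementary and has $y^*=2K$. Define the affine plane

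$$\Pi=\Big\{w:\ y=2x_1,\ \ Z=\begin{pmatrix}x_2&-x_1\\-x_1&1\end{pmatrix}\Big\},$$

and put $s=x_2-x_1^2$ and $\xi(\mu)=K/(1+2\mu)$. On $\Pi$ we have

$$\nabla_xL=0,\qquad g+\mu y=(1+2\mu)\{x_1-\xi(\mu)\},\qquad XZ=sI.\tag{4.4}$$

The plane contains every SBKKT point and the standard starting point $X=Z=I$, $y=0$. The next lemma gives the iteration on $\Pi$ in closed form.

**Lemma 4.2.** *A Newton step of size $\alpha$ from an interior point of $\Pi$ stays in $\Pi$. For every $T$, the new point satisfies*

$$x_1^+-x_1=\alpha\{\xi(\mu)-x_1\},\qquad s^+=(1-\alpha)s+\alpha\mu-(x_1^+-x_1)^2 .\tag{4.5}$$

**Proof.** Take the direction parallel to $\Pi$ with $\Delta x_1=\xi(\mu)-x_1$ and $\Delta x_2=2x_1\Delta x_1+\mu-s$. By (4.4), it satisfies the first equation of (4.1).

Differentiating $XZ=sI$ along $\Pi$ gives $\Delta XZ+X\Delta Z=(\mu-s)I$. Conjugating by $T$ and taking the symmetric part yields the second equation of (4.1).

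Since $\widetilde X\widetilde Z=sI$, Lemma 4.1 shows that this is the Newton direction. Substitution gives (4.5). □

**Theorem 4.1.** *Apply the above method to* (4.3), *starting from any interior point of $\Pi$. Let $\mu_0\ge1$ and $K\ge3\max\{M_c,\varepsilon\}$. Let $\bar\mu$ be the last term of $\{\mu_k\}$ that is at least $1$, and let $\sigma\bar\mu$ be the next term.*

(i) *The method takes at least $K/\big(6\sqrt{(1+M_c)\bar\mu}\big)$ Newton steps.*

(ii) *If $(1-\sigma)K\ge9M_c$, then the number of Newton steps in the inner loop for $\sigma\bar\mu$ is at least*

$$\frac{(1-\sigma)^2K^2}{144(3+M_c)\bar\mu}.$$

*In particular, if $\mu_{k+1}=\sigma\mu_k$ with $\sigma$ and $M_c$ fixed, then $\Omega(K^2)$ steps are needed, uniformly in $\mu_0\ge1$.*

**Proof.** By (4.2) and (4.4), the inner loop for a parameter $\mu$ can end only at a point with

$$|x_1-\xi(\mu)|\le M_c/2,\qquad s\le(1+M_c)\mu .\tag{4.6}$$

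If $\mu\ge1$, this implies $x_1\le K/3+M_c/2\le K/2$. Then $|g|\ge K/2>\varepsilon$, so the method does not stop.

(i) After the loop for $\bar\mu$, relations (4.5) and (4.6) keep $s\le(1+M_c)\bar\mu$. Since $s^+>0$, each later step satisfies $(x_1^+-x_1)^2<(1+M_c)\bar\mu$. Termination requires $x_1\ge2K/3$, so $x_1$ must still grow by at least $K/6$.

(ii) Put $\mu=\sigma\bar\mu<1$, and let $D$ be the value of $\xi(\mu)-x_1$ at the start of this loop. We have

$$\xi(\mu)-\xi(\bar\mu)=\frac{2(1-\sigma)\bar\mu K}{(1+2\mu)(1+2\bar\mu)}\ge\frac29(1-\sigma)K .$$

Hence (4.6) gives $D\ge(1-\sigma)K/6\ge M_c$.

By (4.5), $x_1$ increases toward $\xi(\mu)$ without passing it. The loop cannot end while $\xi(\mu)-x_1>D/2$. Let $N$ be the number of steps after which this inequality first fails; we may assume that $N$ is finite. Denote the sizes of these steps by $\alpha_j$ and the increments of $x_1$ by $t_j$.

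Then $t_j\ge\alpha_jD/2$ and $D/2\le\sum t_j\le D$, so $\sum\alpha_j\le2$. Summing the second equation of (4.5) yields

$$\sum t_j^2\le(1+M_c)\bar\mu+2\mu\le(3+M_c)\bar\mu .$$

The Cauchy–Schwarz inequality gives $D^2/4\le N(3+M_c)\bar\mu$, which proves (ii). For a geometric sequence we have $\bar\mu<1/\sigma$, and the last assertion follows. □

**Remark 4.1.** For integer $K$, problem (4.3) has $O(\log K)$ bits, so these bounds are exponential in the input length. The iterates crawl along a parabola, which recalls the example of Wächter and Biegler [16], although (4.3) is convex. For unshifted infeasible methods, the standard remedy is a sufficiently large initial point. Here a large initial point does not help, because the geometric schedule brings the iterates back to $\mu\approx1$ while $|g|\ge K/2$.

### 4.3 Two short step methods

We call an interior point *$(\delta,\mu)$-centered* if

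$$R(w)+\delta z(w)=0,\qquad\|X^{1/2}ZX^{1/2}-\mu I\|_F\le\mu/4 .$$

Such a point satisfies $\langle X,Z\rangle\le\frac54p\mu$. We use the Nesterov–Todd (NT) scaling [13], for which $\widetilde X=\widetilde Z$. In case (S1), we assume (A3) throughout.

**Algorithm SS**

**Step 0.** (Initialization) Choose Rule T or Rule A. Take a $(\delta_0,\mu_0)$-centered point $w_0$, and set $k=0$.

**Step 1.** (Parameters)

- *Rule T (tied; for* (S1) *and $\delta_0=\mu_0$).* Put $\theta_k=1/(30\sqrt p+2\|y_k\|)$ and $\delta_{k+1}=\mu_{k+1}=(1-\theta_k)\mu_k$.
- *Rule A (adaptive).* Put $\theta=1/(30\sqrt p)$, $Q_k=\theta\|z(w_k)\|\sqrt{\delta_k/\mu_k}$ and $\delta_{k+1}=(1-\theta)\delta_k$. Set $\mu_{k+1}=(1-\theta)\mu_k$ if $Q_k\le1/4$, and $\mu_{k+1}=(1-\theta)^{-3}\mu_k$ otherwise.

**Step 2.** (Newton direction) Solve (4.1) at $w_k$ for $(\delta_{k+1},\mu_{k+1})$ with the NT scaling.

**Step 3.** (Update) Put $w_{k+1}=w_k+\Delta w_k$, increase $k$ by one, and go to Step 1. □

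The next lemma follows the standard short step analysis [12, 13]. The difference is that $\Delta X$ and $\Delta Z$ are not orthogonal.

**Lemma 4.3.** *Let $w$ be $(\delta,\mu)$-centered, and write $z=z(w)$. Suppose that*

$$0<\theta\le\frac1{30\sqrt p},\qquad \theta\|z\|\sqrt{\delta/\mu}\le\frac12,\qquad\delta_+=(1-\theta)\delta,\qquad(1-\theta)\mu\le\mu_+\le\frac{\mu}{(1-\theta)^3}.$$

*Then the full NT step for $(\delta_+,\mu_+)$ gives a $(\delta_+,\mu_+)$-centered point $w_+$, and*

$$\|z(w_+)\|\le\frac{\|z\|}{1-\theta}+\frac14\sqrt{\mu_+/\delta_+}.\tag{4.7}$$

**Proof.** Write $V=\widetilde X=\widetilde Z$, $D_X=\Delta\widetilde X$ and $D_Z=\Delta\widetilde Z$. The second equation of (4.1) means that $D_X+D_Z=V^{-1}(\mu_+I-V^2)$. We have $\|V^2-\mu I\|_F\le\mu/4$ and $\sqrt p\,|\mu_+-\mu|\le\mu/9$. Thus

$$\|D_X+D_Z\|_F^2\le\frac43\Big(\frac14+\frac19\Big)^2\mu\le\frac{\mu_+}4.\tag{4.8}$$

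The first equation of (4.1) gives $R(w_+)-R(w)=\theta\delta z-\delta_+\Delta z$, where $\Delta z=z(w_+)-z$. By (2.1) and (2.3),

$$\langle D_X,D_Z\rangle=\delta_+\|\Delta z\|^2-\theta\delta z^T\Delta z\ge-\frac{\theta^2\delta\|z\|^2}{4(1-\theta)}\ge-\frac{\mu_+}8 .\tag{4.9}$$

Hence $\|D_X\|_F^2+\|D_Z\|_F^2\le\mu_+/2$, and so $\|D_X\circ D_Z\|_F\le\mu_+/4$. For $0\le\alpha\le1$, it follows that

$$(V+\alpha D_X)\circ(V+\alpha D_Z)=(1-\alpha)V^2+\alpha\mu_+I+\alpha^2D_X\circ D_Z\succ0 .$$

Neither factor can therefore become singular, and $w_+$ is an interior point.

The matrix $M=(V+D_X)(V+D_Z)-\mu_+I$ has the symmetric part $D_X\circ D_Z$ and is similar to $X_+^{1/2}Z_+X_+^{1/2}-\mu_+I$. Consequently,

$$\|X_+^{1/2}Z_+X_+^{1/2}-\mu_+I\|_F^2=\mathrm{tr}(M^2)\le\|D_X\circ D_Z\|_F^2\le(\mu_+/4)^2 .$$

Finally, (4.8) gives $\langle D_X,D_Z\rangle\le\mu_+/16$. By the equality in (4.9),

$$\|\Delta z\|\le\frac{\theta}{1-\theta}\|z\|+\frac14\sqrt{\mu_+/\delta_+},$$

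which implies (4.7). □

We first show that Rule T attains the dependence on the multiplier found in Section 3.

**Theorem 4.2.** *Suppose that* (A1)–(A3) *hold, and let $0<\tau<\mu_0$. With Rule T, Algorithm SS reaches $\mu_k\le\tau$ after at most*

$$1+\int_\tau^{\mu_0}\big(38\sqrt p+2\|y(\mu)\|\big)\frac{d\mu}\mu$$

*steps. This is $O(1+(\sqrt p+\|y^*\|)\log(\mu_0/\tau))$ if $w^*$ is a KKT point. It is $O(\tau^{-a})$ if* (1.1) *is feasible and has no KKT point.*

**Proof.** By Lemma 4.3, each $w_k$ is $(\mu_k,\mu_k)$-centered. Let $\mu\in[\mu_{k+1},\mu_k]$. Then

$$\|g(x_k)+\mu y_k\|\le\theta_k\mu_k\|y_k\|\le\mu,\qquad E(x_k;y_k,Z_k,\mu)\le\frac54p\mu_k+\frac\mu2\le2p\mu .$$

The two parts of Lemma 2.3 give $\|g(x_k)+\mu y(\mu)\|\le\sqrt{6p}\,\mu$. Thus $\|y_k-y(\mu)\|\le4\sqrt p$, and so $1/\theta_k\le38\sqrt p+2\|y(\mu)\|$.

The integral over $[\mu_{k+1},\mu_k]$ is therefore at least $-\log(1-\theta_k)/\theta_k\ge1$. This proves the first bound. The other two follow from Lemmas 2.2 and 3.2. □

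Rule A raises the barrier parameter whenever $\delta\|z\|^2$ is large compared with $p\mu$. The last theorem shows that this moves the multiplier under the logarithm.

**Theorem 4.3.** *Run Algorithm SS with Rule A from a centered point with $Q_0\le1/2$. Let $w^\dagger$ be any primal-dual feasible point with gap $\eta\le\varepsilon/18$. Then $\|R(w_k)\|+\langle X_k,Z_k\rangle\le\varepsilon$ whenever*

$$k\ge30\sqrt p\,\log\frac{18\{p\mu_0+\delta_0(1+\|z(w^\dagger)\|^2)\}}{\varepsilon}.\tag{4.10}$$

*In particular, on any fixed problem that has primal-dual feasible points with arbitrarily small gap, $O(\log(1/\varepsilon))$ steps suffice, whether or not a KKT point exists.*

**Proof.** Suppose that $w_k$ is centered and $Q_k\le1/2$. By Lemma 4.3, $w_{k+1}$ is centered and

$$Q_{k+1}\le Q_k\sqrt{\frac{\mu_k}{(1-\theta)\mu_{k+1}}}+\frac\theta4 .$$

If $Q_k\le1/4$, the right-hand side is $Q_k/(1-\theta)+\theta/4<1/2$. Otherwise it is $(1-\theta)Q_k+\theta/4\le Q_k$. Hence all iterates are centered and satisfy $Q_k\le1/2$.

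Put $H=p\mu_0/\delta_0+\|z(w^\dagger)\|^2$. We claim that

$$p\mu_k\le H\delta_k+\eta .\tag{4.11}$$

This holds for $k=0$, and it is preserved by a step with $Q_k\le1/4$. If $Q_k>1/4$, then $\delta_k\|z(w_k)\|^2>56p\mu_k$. Lemma 2.2 gives

$$53p\mu_k\le\delta_k\|z(w^\dagger)\|^2+2\eta .$$

Since $\mu_{k+1}\le2\mu_k$ and $\delta_k\le2\delta_{k+1}$, inequality (4.11) follows for $k+1$.

From $Q_k\le1/2$ we get $\|R(w_k)\|=\delta_k\|z(w_k)\|\le15\sqrt{p\mu_k\delta_k}$. Thus

$$\|R(w_k)\|+\langle X_k,Z_k\rangle\le9(p\mu_k+\delta_k)\le9(H+1)\delta_0e^{-\theta k}+9\eta ,$$

which proves (4.10).

For the last assertion, consider the infimum of $\|z(w^\dagger)\|$ over primal-dual feasible points with gap at most $\eta$. It is a finite semialgebraic function of $\eta>0$. By (F2), it grows at most like a power of $1/\eta$. □

**Remark 4.2.** With the shift (S2), a starting point is explicit as soon as some $x_0$ with $X(x_0)\succ0$ is known. Take

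$$y_0=0,\quad Z_0=X(x_0)^{-1},\quad \mu_0=1,\quad\delta_0=1+\|R(w_0)\|^2,\quad\hat v=v_0+R(w_0)/\delta_0 .$$

Then $w_0$ is centered, $Q_0\le\theta$ and $\|z(w^\dagger)\|\le\|v^\dagger-v_0\|+1$. The order $\sqrt p\log(1/\varepsilon)$ is familiar from self-dual embeddings [21]. Here it is obtained with primal-dual regularized Newton systems of the type used in [14], solved exactly. The strict feasibility, rank and solution size assumptions of [14] are not needed.

## 5 Concluding remarks

For linear data, we have determined the price of using one parameter for both the barrier and the shift. In the worst case, the number of path following steps is proportional to the norm of the multiplier. It can therefore be exponential in the input length for LP. It is a power of $1/\mu$ for every feasible SDP that satisfies (A1)–(A3) and has no KKT point. Allowing the barrier parameter to rise removes both effects.

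Our lower bounds concern the shift (1.2). They do not cover methods that move the center of the shift, such as that of [14]. Theorem 4.1 also relies on the common step size for primal and dual variables used in [10]. We leave open whether Rule A can be combined with a merit function for nonconvex problems.
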